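# The Minimax Cost of an Unknown Prompt in Conditional Generative Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christoffel sampling recovers a signal in the range of a Lipschitz conditional generator from $m$ Fourier measurements with exponentially small error, provided the decoder is given the right prompt. We determine the cost of withholding that prompt. With two prompts and latent dimension $k$, the minimax error of nonadaptive sampling is of order $m^{-1/2-1/k}$, even when both prompts have the same Christoffel function. For $P$ prompts we find the minimax error up to absolute constants, including a logarithmic factor that comes from the girth of a hypergraph. For ReLU generators with one hidden layer, one unknown bit of the prompt can raise the sample complexity from two to a constant fraction of the ambient dimension. A second round of $O(P)$ measurements restores exponential convergence.

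## 1 Introduction

Generative compressed sensing [2] seeks a signal $\mathbf f^*\in\mathbb R^n$ from $m\ll n$ linear measurements
$$\mathbf y=\mathbf A\mathbf f^*,$$
under the assumption that $\mathbf f^*$ is in or near the range of a generator. If the generator is $L$-Lipschitz on a $k$-dimensional ball of radius $R$, then $O(k\log(LR/\xi))$ Gaussian measurements give error $\xi$. The lower bounds of [3, 4] have the same order.

When the measurements must be Fourier coefficients, the choice of frequencies matters. Existing guarantees multiply the complexity of the model by a coherence or Christoffel constant, which measures how strongly the difference of two model signals can concentrate on a frequency [5–8]. DeLise and Dexter [1] extend this theory to generators conditioned on a prompt. Their sample complexity is logarithmic in $1/\xi$ and linear in a prompt compatibility factor $\Lambda$. The recovery prompt is fixed in advance, and a wrong choice leaves an approximation error. They ask how to choose the sampling and recovery prompts when the class of the target is unknown [1, Section 5, question 3].

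The natural approach is to let the data select the prompt. With Gaussian measurements and $P$ prompts, the covering argument of [2] charges only an additional $O(\log P)$ measurements for this. With Fourier measurements, the general theory [7, 8] requires control of the differences between signals from *different* classes. A dimension count supplies this control for a union of a few subspaces [9]. For nonlinear classes, [1, Appendix C.2] observes that cross-class and self-class Christoffel functions need not be ordered. We know of no earlier work that determines what self-class information alone can guarantee.

We show that it guarantees only polynomial convergence, and we find the exact rate.

### 1.1 Contributions

- We determine the minimax error of nonadaptive Fourier sampling with an unknown prompt, up to absolute constants (Theorem 3.1). The lower bound covers every randomized design and every decoder.
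- We construct ReLU generators for which one unknown bit costs $\Omega(n)$ measurements, although all sampling-recovery compatibility factors are at most $4$ (Theorem 3.3).
- We bound the cross-class Christoffel constant at each resolution in terms of self-class quantities. This gives a least-squares method that tolerates model error and is rate-optimal for $P\le2^k$ (Theorem 3.4).
- We show that two rounds of sampling give exponential convergence with no cross-class assumption (Theorem 3.5).

## 2 Active learning problem setup

### 2.1 Model classes and prompt compatibility

We follow the notation of [1]. Norms are Euclidean, $\log$ has base two, and all implied constants are absolute. Let $L_i(\mathbf f)$, for $i\in D=\{1,\dots,n\}$, be the coefficients of the unitary discrete Fourier transform of $\mathbf f\in\mathbb R^n$.

Let $\mathcal C$ be a set of $P=2^b$ prompts, where $b\ge1$ is an integer, and let $B\subset\mathbb R^k$ be the closed ball of radius $R$. A conditional generator $G:B\times\mathcal C\to\mathbb R^n$ defines the classes
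$$\mathbb F_c=G(B,c),\qquad \mathbb F=\bigcup_{c\in\mathcal C}\mathbb F_c .$$
We call $G$ $L$-Lipschitz if every $G(\cdot,c)$ is $L$-Lipschitz. For $\mathbb S\subseteq\mathbb R^n$, put
$$K(\mathbb S)(i)=\sup_{\mathbf h\in\mathbb S\setminus\{0\}}\frac{|L_i(\mathbf h)|^2}{\|\mathbf h\|^2},\qquad \kappa(\mathbb S)=\sum_{i\in D}K(\mathbb S)(i),$$
where an empty supremum is zero. With the regularization $\zeta=1/2$ used in the experiments of [1], the Christoffel distributions and compatibility factors are
$$\mu_c(i)=\frac{K(\mathbb F_c-\mathbb F_c)(i)}{2\kappa(\mathbb F_c-\mathbb F_c)}+\frac1{2n},\qquad \Lambda(c_1,c_2,c_3)=\max_i\frac{K(\mathbb F_{c_1}-\mathbb F_{c_2})(i)}{\mu_{c_3}(i)}.$$

**Definition 2.1 (Compatible generator).** For $\Lambda\ge1$, the generator $G$ is *$\Lambda$-compatible* if some positive probability vector $\mu$ satisfies $K(\mathbb F_c-\mathbb F_c)\le\Lambda\mu$ for every $c$.

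This holds whenever one sampling prompt $c_s$ has $\Lambda(c,c,c_s)\le\Lambda$ for all $c$. It is the favorable case for [1], in which one design serves every recovery prompt.

### 2.2 Recovery with an unknown prompt

A *scheme* knows $G$, reads at most $m$ Fourier coefficients of $\mathbf f^*$, and returns $\widehat{\mathbf f}\in\mathbb R^n$. It may use randomness and unlimited computation. It is *nonadaptive* if it chooses all frequencies before seeing any values. Its *error* is the infimum of the $\xi$ such that
$$\mathbb P\big(\|\widehat{\mathbf f}-\mathbf f^*\|\le\xi\big)\ge0.9\qquad\text{for each }\mathbf f^*\in\mathbb F .$$
This requirement is noiseless and nonuniform, so lower bounds for it also apply to noisy or uniform recovery.

**Definition 2.2 (Minimax error).** Fix $k,P,\Lambda,L,R$. Let $\mathcal E(m)$ be the supremum, over all $n$ and all $L$-Lipschitz, $\Lambda$-compatible generators, of the infimum of the errors of nonadaptive schemes.

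## 3 Main theoretical results

All proofs are in Appendix A.

### 3.1 The cost of an unknown prompt

**Theorem 3.1 (Minimax error for Lipschitz generators).** There is an absolute constant $C$ such that, if $\Lambda\ge2k$ and $m\ge C(P+\Lambda^2\log\Lambda)$, then
$$\mathcal E(m)\asymp LR\,\sqrt{\frac{\Lambda}{m}}\,\Big(\frac Pm\Big)^{1/k}\frac{\log P}{\sqrt{\min\{k,\ \log P,\ \log(m/P)\}}}.\tag{1}$$
The lower bound is attained by a generator with $n\le8m$ and $\Lambda(c,c,c')\le4\Lambda$ for all $c,c'$. Each of its maps $G(\cdot,c)$ is bi-Lipschitz with distortion at most $2$.

For two prompts and small $\xi$, the sample complexity is therefore
$$m\asymp\big(\Lambda L^2R^2/\xi^2\big)^{k/(k+2)} .$$
When the decoder is told the prompt, it is logarithmic in $1/\xi$ [1, Theorems 3.6 and 3.8].

**Remark 3.2 (The hypotheses).** A linear generator of rank $k$ already has $\kappa=k$, so the condition $\Lambda\ge2k$ is mild. The condition $m\gtrsim P$ is necessary. If the classes are single, arbitrarily large cosines of distinct frequencies, then $m$ measurements identify at most $m+1$ of them. Hence $\mathcal E(m)=\infty$ for $m\le P/4$.

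**Theorem 3.3 (Linear sample complexity for ReLU generators).** Let $w\ge1$ and $n=2Pw+5$. There is a conditional bias-free ReLU generator with $k=2$ and one hidden layer of width $w+6$ such that:

1. $\Lambda(c,c,c')\le4$ for all $c,c'$.
2. Exact recovery takes two measurements if the prompt is known, and $P+1$ adaptive measurements if it is not.
3. Every nonadaptive scheme with error zero needs $m\ge(n-5)/5$.

### 3.2 Recovery under model error

The scheme that attains (1) uses exact consistency with the data. The following schemes use weighted least squares and allow any fixed target $\mathbf f^*\in\mathbb R^n$. In both theorems, $G$ is $L$-Lipschitz and $\Lambda$-compatible.

**Theorem 3.4 (Cross-class Christoffel bound and one-round recovery).** For $\xi>0$, let $\mathbb S_\xi=\{\mathbf h\in\mathbb F-\mathbb F:\|\mathbf h\|>\xi\}$.

(a) For every real $N\ge1$,
$$\kappa(\mathbb S_\xi)\le2P^2N+16\Lambda\Big(1+\frac{36L^2R^2}{N^{2/k}\xi^2}\Big).$$

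(b) If $m\ge C(P^2\log P+\Lambda k\log m)$, a nonadaptive scheme achieves, with probability at least $0.9$,
$$\|\widehat{\mathbf f}-\mathbf f^*\|\lesssim\operatorname{dist}(\mathbf f^*,\mathbb F)+LR\sqrt{\frac{\Lambda\log P}{m}}\Big(\frac{P^2\log P}{m}\Big)^{1/k}.$$

(c) If the classes have a common point and $m\ge C\Lambda k\log(2m)$, the same conclusion holds with last term $LR\sqrt{\Lambda\log P/m}$, for every $P$.

When $P\le2^k$, the last term in (b) has the same order as (1).

**Theorem 3.5 (Two rounds suffice).** Let $0<\xi\le LR$. There is a scheme that makes $O(\Lambda k\log(3LR/\xi))$ draws from $\mu$, takes a second batch of $O(P)$ measurements, and achieves
$$\|\widehat{\mathbf f}-\mathbf f^*\|\lesssim\operatorname{dist}(\mathbf f^*,\mathbb F)+\xi$$
with probability at least $0.9$.

**Remark 3.6 (Relation to earlier methods).** The exponent $1/2+1/k$ and the use of disjoint bumps are familiar from Bakhvalov's work on randomized integration [11]. Our lower bound adds a construction of large girth in the spirit of Erdős and Sachs [12]. Matoušek [13] used such graphs for embedding lower bounds.

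Our upper bound adapts the greedy spanner argument [14] and the nonbacktracking-walk proof of the Moore bound [15]. Its decoder is a multiscale form of Littlestone's algorithm [16], as developed for regression in [17–19]. Theorem 3.5 combines a net argument with a theorem of Chen and Price [10]. Resampling from differences of current candidates also appears in the online method of [9].

## 4 An example with identical Christoffel functions

The simplest hard instance shows the mechanism. For odd $n$, let
$$\phi_a(p)=\sqrt{2/n}\,\cos(2\pi ap/n),\qquad 1\le a\le(n-1)/2 .$$
These vectors are orthonormal and have disjoint Fourier supports. Each has two nonzero Fourier coefficients, of modulus $1/\sqrt2$. We relabel them freely.

Take $L=R=1$, $\Lambda\ge2k$, $\mathcal C=\{\pm1\}^b$ and $m\ge\Lambda b$. Choose a set $X\subset B$ of $N=\lceil2m/b\rceil$ points at mutual distance at least $r=N^{-1/k}$. With $\theta^2=\Lambda/(4Nb)$, define
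$$G(\mathbf z,c)=\frac12\sum_{a=1}^kz_a\phi_a+\frac\theta2\sum_{\mathbf x\in X}\sum_{j=1}^b c_j\,\big(r/2-\|\mathbf z-\mathbf x\|\big)_+\,\phi_{\mathbf x,j}.\tag{2}$$

The prompt changes only the signs of Fourier coefficients, so all prompts have the same Christoffel function. The first $k$ coefficients reveal $\mathbf z$, and $b$ more then determine the signal. But which $b$ coefficients are needed depends on $\mathbf z$, and a nonadaptive design misses at least half of the candidates. Lemma A.1, applied to the groups $\{\mathbf x\}\times\mathcal C$, shows that every nonadaptive scheme has error at least
$$\tfrac1{120}\sqrt{\Lambda b}\;m^{-1/2-1/k}.$$
The disjoint open bumps cannot cover the connected set $B$, so the classes have a common point. Thus Theorem 3.4(c) is sharp when $\Lambda b\le m\le2^k$.

In (2), the classes nearly touch at each point of $X$. The general lower bound lets them touch in small groups, arranged so that no short cycle of contacts exists. A coefficient that separates one group then has a long distance over which to return to zero, so it can be larger. This produces the last factor in (1).

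## 5 Conclusion

Self-class prompt compatibility gives exponential convergence when the prompt is known. When it is unknown, the same assumption gives exactly the rate (1), unless a second round of measurements is allowed. The guarantees of [1] therefore cannot be extended to nonadaptive prompt selection by any choice of sampling distribution, regularization or decoder.

These are worst-case results. The hard generator depends on $m$, and we make no claim about trained models or computational efficiency. For $P>2^k$ or $m\ll P^2\log P$, we do not know whether a decoder that tolerates model error can attain (1).

## References

[1] A. DeLise and N. Dexter. Active learning for conditional generative compressed sensing. arXiv:2605.05435, 2026.

[2] A. Bora, A. Jalal, E. Price and A. Dimakis. Compressed sensing using generative models. ICML, 2017.

[3] A. Kamath, E. Price and S. Karmalkar. On the power of compressed sensing with generative models. ICML, 2020.

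[4] Z. Liu and J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. IEEE J. Sel. Areas Inf. Theory, 2020.

[5] A. Berk, S. Brugiapaglia, B. Joshi, Y. Plan, M. Scott and Ö. Yilmaz. A coherence parameter characterizing generative compressed sensing with Fourier measurements. arXiv:2207.09340.

[6] A. Berk, S. Brugiapaglia, Y. Plan, M. Scott, X. Sheng and Ö. Yilmaz. Model-adapted Fourier sampling for generative compressed sensing. arXiv:2310.04984.

[7] B. Adcock, J. Cardenas and N. Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. arXiv:2306.00945.

[8] B. Adcock, J. Cardenas and N. Dexter. A unified framework for learning with nonlinear model classes from arbitrary linear samples. arXiv:2311.14886.

[9] J. Rowbottom, N. Huang, C.-B. Schönlieb and B. Adcock. Christoffel-DPS: Optimal sensor placement in diffusion posterior sampling for arbitrary distributions. arXiv:2605.06861.

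[10] X. Chen and E. Price. Active regression via linear-sample sparsification. COLT, 2019. arXiv:1711.10051.

[11] N. Bakhvalov. On the approximate calculation of multiple integrals. Vestnik Moskov. Univ., 1959.

[12] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.

[13] J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. Israel J. Math., 1996.

[14] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. Discrete Comput. Geom., 1993.

[15] N. Alon, S. Hoory and N. Linial. The Moore bound for irregular graphs. Graphs Combin., 2002.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[17] C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: From realizability to learning in games. arXiv:2111.08911.

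[18] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. arXiv:2307.03848.

[19] I. Doron-Arad, I. Mehalel and E. Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172.

## A Proofs

By rescaling, assume $L=R=1$. We use two standard volume bounds. The ball $B$ contains $N$ points at mutual distance at least $N^{-1/k}$, and for $0<\epsilon\le1$ it has an $\epsilon$-net of size at most $(3/\epsilon)^k$.

Hence, for every real $N\ge1$, each $\mathbb F_c$ is a union of at most $N$ compact sets of diameter at most $6N^{-1/k}$. (If $N^{1/k}\le3$, take $\mathbb F_c$ itself.) We call these sets *cells of color $c$*.

In the proof of Theorem 3.1 we take
$$\ell=\min\{k,\ b,\ \lfloor\log(m/(8P))\rfloor\}.\tag{3}$$
For $m\ge16P$, this is a positive integer comparable to the minimum in (1).

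### A.1 Lower bounds

A *group* is a subset of $\{\mathbf x\}\times\mathcal C$ for some $\mathbf x\in B$. The first lemma turns a family of groups into a hard generator. Its testing step is Assouad's argument.

**Lemma A.1 (From groups to a lower bound).** Let $\Lambda\ge2k$, $\alpha>0$, and let $\ell\ge1$ be any integer. Let $\mathcal S$ be a family of groups of size $2^\ell$ with $H=\ell|\mathcal S|\in[2m,3m]$. Suppose that functions $\psi_{S,j}:B\times\mathcal C\to\mathbb R$, for $S\in\mathcal S$ and $1\le j\le\ell$, satisfy:

1. Each $\psi_{S,j}(\cdot,c)$ is $1$-Lipschitz.
2. At most $m/\Lambda$ of the functions are nonzero at any point.
3. The map $(\psi_{S,j})_{j\le\ell}$ sends $S$ bijectively onto $\{\pm\alpha\}^\ell$ and is constant on every other group.

Put $\theta^2=\Lambda/(4H)$, $n=2(k+H)+1$ and
$$G(\mathbf z,c)=\frac12\sum_{a\le k}z_a\phi_a+\frac\theta2\sum_{S,j}\psi_{S,j}(\mathbf z,c)\,\phi_{S,j}.$$
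Then $G$ is $1$-Lipschitz and $\Lambda$-compatible, and it has the additional properties listed in Theorem 3.1. Every nonadaptive scheme has error at least $\frac{\alpha}{20}\sqrt{\Lambda\ell/m}$.

*Proof.* Conditions 2 and 3 give $m\ge\Lambda\ge2k$, so $n\le\min\{8m,4H\}$. Let $\mathbf h=G(\mathbf z,c)-G(\mathbf z',c)$. Since $2m\theta^2/\Lambda\le1/4$, conditions 1 and 2 give
$$\tfrac14\|\mathbf z-\mathbf z'\|^2\le\|\mathbf h\|^2\le\tfrac5{16}\|\mathbf z-\mathbf z'\|^2,\qquad|\langle\mathbf h,\phi_{S,j}\rangle|\le\theta\|\mathbf h\|.$$

Write $K_c=K(\mathbb F_c-\mathbb F_c)$. On the two frequencies of $\phi_{S,j}$ we have $K_c\le\theta^2/2$. On those of $\phi_a$ we have $1/4\le K_c\le1/2$, where the lower bound comes from taking $\mathbf z-\mathbf z'$ along the $a$th axis. At the zero frequency, $K_c=0$. Thus $\sum_i\max_cK_c(i)\le k+\Lambda/4<\Lambda$, which gives compatibility.

On the frequencies of $\phi_a$ we have $\mu_{c'}\ge1/(8\Lambda)$, and everywhere we have $\mu_{c'}\ge1/(2n)$. Therefore $\Lambda(c,c,c')\le\max\{4\Lambda,n\theta^2\}=4\Lambda$.

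Now fix the randomness of a nonadaptive scheme. It measures at most $m\le H/2$ of the cosines $\phi_{S,j}$. Draw $S\in\mathcal S$ and $v\in S$ uniformly, and set $\mathbf f^*=G(v)$. Given $S$, condition 3 shows that the coefficients of $\mathbf f^*$ on $\phi_{S,1},\dots,\phi_{S,\ell}$ are independent and uniform on $\{\pm\theta\alpha/2\}$, while all other coefficients are fixed.

Each unmeasured one of these $\ell$ coefficients is therefore estimated with error at least $\theta\alpha/2$ with probability at least $1/2$. Let $Z\le\ell$ count these errors. Then $\mathbb EZ\ge\ell/4$, so $\mathbb P(Z>\ell/8)\ge1/7$.

Averaging over the randomness of the scheme, some fixed target has
$$\|\widehat{\mathbf f}-\mathbf f^*\|^2>\frac{\theta^2\alpha^2\ell}{32}\ge\frac{\alpha^2\Lambda\ell}{384\,m}$$
with probability at least $1/7>0.1$. ∎

We now construct the groups. With $\ell$ as in (3), set
$$s=2^\ell,\qquad J=\lceil P/(2s)\rceil,\qquad N=\lceil2m/(J\ell)\rceil,\qquad r=N^{-1/k}.$$
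Then $J\ell\le Js\le P$, so $NJ\ell\in[2m,3m]$. Also $N\le5ms/P$ and $s\le2^k$, so
$$r\ge\tfrac1{10}(P/m)^{1/k}.\tag{4}$$

Let $\lambda=\min\{N,5^k\}$. Let $t$ be the largest positive integer with $(2\lambda s)^t\le\sqrt P$, or $t=1$ if there is none. We claim that
$$t\ge b/(44\ell).\tag{5}$$
This is clear if $\ell=b$. If $\ell=k$, then $2\lambda s\le20^\ell$. In the remaining case $m/P<16s$, so $N\le80s^2$ and $2\lambda s\le160s^3$. In both of these cases $2\lambda s\le2^{11\ell}$, and (5) follows from $(2\lambda s)^{2t}>\sqrt P$.

Fix an $r$-separated set $X\subset B$ of $N$ points, and call the points of $X\times\mathcal C$ *marked*. A family of disjoint groups of marked points defines a weighted graph on $B\times\mathcal C$ with two kinds of edges:

- A *move* joins $(\mathbf z,c)$ to $(\mathbf z',c)$ and has length $\|\mathbf z-\mathbf z'\|$.
- A *jump* joins two distinct members of a group and has length zero.

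Let $\rho$ be the path distance, and let $\rho_S$ be the path distance after the jumps of $S$ are deleted. Both may be infinite.

**Lemma A.2 (Groups without short cycles).** There is a family of disjoint groups of size $s$, with $J$ groups over each $\mathbf x\in X$, such that distinct members of any group $S$ have $\rho_S$-distance at least $tr$. Moreover, at most $\beta=s(2\lambda s)^{t-1}$ marked points lie at $\rho$-distance less than $tr$ from any marked point.

*Proof.* We first prove the counting bound for an arbitrary family of disjoint groups of size $s$. After consecutive moves and consecutive jumps are merged, a path between marked points visits only marked points.

Say that a move has *size* $a$ if its length lies in $[ar,(a+1)r)$. A move between distinct marked points has size $a\ge1$. By volume, there are at most $\min\{N,(2a+3)^k\}\le\lambda^a$ such moves of size $a$ from a given point.

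On a path shorter than $tr$, the sizes sum to at most $t-1$. There are $2^{t-1}$ such sequences of sizes. At the start and after each move there are at most $s$ choices for a jump, including staying in place. So there are at most $2^{t-1}\lambda^{t-1}s^t=\beta$ endpoints.

Now form the groups one at a time. Each new group consists of $s$ unused points over one $\mathbf x$, at mutual distance at least $tr$ in the current graph. This is always possible:

- If $t=1$, any $s$ unused points will do, and they exist because $Js\le P$.
- If $t>1$, then $s\le\beta\le\sqrt P/2$. More than $P/2$ points over $\mathbf x$ are unused, and each chosen member excludes at most $\beta$ of them. Since $s\beta\le P/4$, a greedy choice succeeds.

Suppose that, in the final graph, a path shorter than $tr$ joins two distinct members of $S$ without using a jump of $S$. Take such a path with the fewest edges. It uses at most one jump from each group, since two could be short-cut. Close it with a jump of $S$.

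Let $S'$ be the most recently formed group that contributes a jump to this closed walk. Removing that jump leaves a walk shorter than $tr$ between two distinct members of $S'$. This walk uses only moves and earlier groups, which contradicts the choice of $S'$. ∎

*Proof of the lower bound in Theorem 3.1.* For each group $S$ of Lemma A.2, fix a bijection $\omega:S\to\{\pm1\}^\ell$ and define
$$\psi_{S,j}(u)=\sum_{v\in S}\omega_j(v)\,\big(tr/2-\rho_S(u,v)\big)_+ .$$
At most one summand is nonzero at any point. If the summands of $v\ne v'$ are nonzero at $u$ and $u'$ respectively, then
$$|\psi_{S,j}(u)-\psi_{S,j}(u')|\le tr-\rho_S(u,v)-\rho_S(u',v')\le\rho_S(u,u').$$
In all other cases the bound $|\psi_{S,j}(u)-\psi_{S,j}(u')|\le\rho_S(u,u')$ is immediate. Conditions 1 and 3 of Lemma A.1 follow, with $\alpha=tr/2$.

If $\psi_{S,j}(u)\ne0$, then all of $S$ lies at $\rho$-distance less than $tr/2$ from $u$. All such groups lie at distance less than $tr$ from a single marked point, so there are at most $\beta/s$ of them. The number of functions that are nonzero at $u$ is thus at most $\ell\beta/s$.

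This number is at most $b$ if $t=1$, and at most $\sqrt P$ otherwise. In both cases it is at most $2\sqrt P$, and $2\sqrt P\le m/\Lambda$ because $m\ge P+\Lambda^2$. So condition 2 holds. Lemma A.1, (4) and (5) now give
$$\mathcal E(m)\gtrsim tr\sqrt{\frac{\Lambda\ell}m}\gtrsim\sqrt{\frac\Lambda m}\Big(\frac Pm\Big)^{1/k}\frac b{\sqrt\ell}.\qquad∎$$

*Proof of Theorem 3.3.* Let $\sigma$ be the ReLU. For $1\le j\le w$, put
$$\psi_j(\mathbf z)=\sigma(z_2-(j-1)z_1)-2\sigma(z_2-jz_1)+\sigma(z_2-(j+1)z_1),$$
and define
$$G(\mathbf z,c)=z_1\phi_1+z_2\phi_2+\varepsilon\sum_{j=1}^w\psi_j(\mathbf z)\phi_{j,c}.$$
The functions $\psi_j$ use $w+2$ hidden units, and the linear part uses four.

As $\varepsilon\to0$, every $K(\mathbb F_c-\mathbb F_c)$ tends to $1/2$ on the four frequencies of $\phi_1,\phi_2$, and to zero elsewhere. Hence $\Lambda(c,c,c')\to\frac{1/2}{1/8+1/(2n)}<4$. This proves item 1 for small $\varepsilon>0$.

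Two measurements reveal $\mathbf z$. If all $\psi_j(\mathbf z)$ vanish, the signal does not depend on the prompt. Otherwise, choose $j$ with $\psi_j(\mathbf z)\ne0$ and measure $P-1$ of the cosines $\phi_{j,c}$. This proves item 2.

For item 3, take $\mathbf z_j=a(1,j)$ with $a>0$ small enough that all these points lie in $B$. Then $G(\mathbf z_j,c)=a(\phi_1+j\phi_2+\varepsilon\phi_{j,c})$. Fix the randomness of the scheme. For each $j$, all prompts with $\phi_{j,c}$ unmeasured produce the same data. So at most $m+w$ of these $Pw$ targets are recovered to within $a\varepsilon/2$. Error zero therefore forces $m+w\ge0.9Pw$, and hence $m\ge0.4Pw=(n-5)/5$. ∎

### A.2 The matching upper bound

This part uses only $m\ge C'(P+\Lambda k\log m)$ for a large constant $C'$, which follows from the hypotheses of Theorem 3.1. Write $\mathbf f[i]=L_i(\mathbf f)/\sqrt{\mu(i)}$. Then $\|\mathbf f\|^2=\sum_i\mu(i)|\mathbf f[i]|^2$, and compatibility says that
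$$|\mathbf h[i]|\le\sqrt\Lambda\,\|\mathbf h\|\qquad(\mathbf h\in\mathbb F_c-\mathbb F_c).\tag{6}$$

The design has three parts. The first determines the signal within each class, the second limits the ambiguity between classes, and the third is random. Put $\eta=m^{-2}$.

**Lemma A.3 (A common design for the individual classes).** There is a multiset $\Omega_1$ of at most $m/4$ frequencies such that the map $\mathbf A\mathbf h=|\Omega_1|^{-1/2}(\mathbf h[i])_{i\in\Omega_1}$ satisfies
$$\|\mathbf A\mathbf h\|\le2\|\mathbf h\|+\eta,\qquad\|\mathbf h\|\le2\|\mathbf A\mathbf h\|+\eta$$
for every $c$ and every $\mathbf h\in\mathbb F_c-\mathbb F_c$.

*Proof.* In each class take a $\delta$-net, where $\delta=\eta/(8\sqrt\Lambda)$. Draw $m_1=\lfloor m/4\rfloor$ frequencies independently from $\mu$. By (6) and Chernoff's inequality, a difference $\mathbf h_0$ of two net points of one class satisfies
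$$\tfrac12\|\mathbf h_0\|^2\le\|\mathbf A\mathbf h_0\|^2\le\tfrac32\|\mathbf h_0\|^2$$
except with probability $2e^{-m_1/(12\Lambda)}$. There are at most $P(3/\delta)^{2k}=m^{O(k)}$ such differences, so some draw works for all of them.

Any $\mathbf h\in\mathbb F_c-\mathbb F_c$ equals some $\mathbf h_0$ plus two elements of $\mathbb F_c-\mathbb F_c$ of norm at most $\delta$. By (6), $\|\mathbf h-\mathbf h_0\|\le2\delta$ and $\|\mathbf A(\mathbf h-\mathbf h_0)\|\le2\sqrt\Lambda\delta$. The triangle inequality gives both claims. ∎

The next lemma is a weighted Moore bound. Its conclusion depends on the number of colors and not on the number of cells.

**Lemma A.4 (Short chains).** Let $M$ cells be colored with $2^b$ colors, and let $1\le\ell\le b$. Consider a finite list of hyperedges $T$, each a set of $2^{d(T)}$ cells with $1\le d(T)\le b$. Give $T$ the weight $w(T)=\ell+d(T)-1$. If $\sum_T2^{d(T)}>2^{\ell+1}M$, there is a chain $Q_0,T_1,Q_1,\dots,T_q,Q_q$ with $q\ge1$ such that:

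- The $T_j$ are distinct entries of the list.
- The cells $Q_{j-1}$ and $Q_j$ are distinct and belong to $T_j$.
- The cells $Q_0$ and $Q_q$ have the same color.
- $\sum_jw(T_j)\le6b$.

*Proof.* Repeatedly delete any cell that lies in at most $2^\ell$ surviving hyperedges, and any hyperedge that has at most half of its cells left. Each cell deletion removes at most $2^\ell$ incidences, and a hyperedge $T$ is deleted only after losing $2^{d(T)-1}$ of them. If every hyperedge were deleted, we would have $\sum_T2^{d(T)-1}\le2^\ell M$. So a nonempty structure survives.

Start a random walk at a surviving cell. At each step, choose uniformly a surviving hyperedge through the current cell, other than the one just used. Then move to a uniformly chosen other surviving cell of that hyperedge. Any given step through $T$ has probability at most $2^{-\ell}2^{-(d(T)-1)}=2^{-w(T)}$.

Stop when the total weight first exceeds $b$. Each stopped walk has weight at most $3b$ and probability less than $2^{-b}$. There are therefore more than $2^b$ stopped walks, and two distinct ones end in the same color.

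Consider the union of these two walks in the bipartite incidence graph. Its hyperedges have total weight at most $6b$. If it contains a cycle, that cycle is a chain with $Q_0=Q_q$. Otherwise it is a tree. Distinct nonbacktracking walks from one vertex of a tree have distinct endpoints, and the path between these endpoints is the required chain. ∎

A *tree of depth $d$ in $V\subseteq\mathbb F$* is a complete binary tree with $2^d$ leaves labeled by elements of $V$ and internal nodes labeled by frequencies. It is *$\gamma$-separated* if any two distinct leaves $\mathbf f,\mathbf g$ satisfy $|\mathbf f[i]-\mathbf g[i]|>\gamma$, where $i$ labels their last common ancestor. For nonempty $V$, let $\dim_\gamma V$ be the largest depth of such a tree. This is a form of the sequential fat-shattering dimension.

Take $N=m/(8\cdot2^\ell P)\ge1$, and cover $\mathbb F$ by $M\le PN$ cells of diameter at most
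$$r=6N^{-1/k}\le96(P/m)^{1/k}.$$
Note that $\eta\le r$. Assign each element of $\mathbb F$ to one cell containing it. For $1\le d\le b$, put
$$\gamma_d=\frac{42\sqrt\Lambda\,r\,b}{\ell+d-1}.$$

**Lemma A.5 (Removing well-separated trees).** There is a set $\Omega_2$ of at most $m/4$ frequencies with the following property. For $1\le d\le b$, no $\gamma_d$-separated tree of depth $d$ in $\mathbb F$ has leaves that all agree on $\Omega_1\cup\Omega_2$.

*Proof.* Start with $\Omega_2=\emptyset$. While an offending tree exists, choose one of least depth and add its frequencies to $\Omega_2$. The family of offending trees only shrinks, so the chosen depths are nondecreasing.

Since $\gamma_d>\sqrt\Lambda r$, (6) shows that the leaves of a chosen tree lie in distinct cells. Regard each chosen tree as a hyperedge on those cells. We claim that $\sum_T2^{d(T)}$ never exceeds $2^{\ell+1}M\le m/4$. This proves both termination and the size bound.

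Suppose the claim fails, and take a chain from Lemma A.4. Let $\mathbf f_j$ and $\mathbf g_j$ be the leaves of $T_j$ assigned to $Q_{j-1}$ and $Q_j$. Then
$$\sum_{j=1}^q(\mathbf f_j-\mathbf g_j)=(\mathbf f_1-\mathbf g_q)+\sum_{j=1}^{q-1}(\mathbf f_{j+1}-\mathbf g_j).\tag{7}$$

The map $\mathbf A$ annihilates the left side. Each $\mathbf f_{j+1}-\mathbf g_j$ is a difference within the cell $Q_j$, so it has norm at most $r$, and its image under $\mathbf A$ has norm at most $3r$. Since $\mathbf f_1$ and $\mathbf g_q$ lie in one class, Lemma A.3 gives
$$\|\mathbf f_1-\mathbf g_q\|\le6(q-1)r+r.$$
By (6), every coordinate $[i]$ of the right side of (7) has modulus at most $7q\sqrt\Lambda r$.

Let $T_a$ be the tree of the chain that was chosen first, and let $d$ be its depth. This is the least depth in the chain, so $q\le6b/(\ell+d-1)$. Let $i$ label the last common ancestor of $\mathbf f_a$ and $\mathbf g_a$. All other trees of the chain were chosen after $i$ entered $\Omega_2$, so $\mathbf f_j[i]=\mathbf g_j[i]$ for $j\ne a$. Evaluating (7) at $i$ gives
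$$\gamma_d<|\mathbf f_a[i]-\mathbf g_a[i]|\le7q\sqrt\Lambda r\le\gamma_d,$$
a contradiction. ∎

Put $\epsilon=\sqrt\Lambda\eta$ and define the potential
$$\Psi(V)=\int_\epsilon^\infty2\gamma\,\dim_\gamma V\,d\gamma .$$
Suppose that the elements of $V\ne\emptyset$ all agree on $\Omega_1\cup\Omega_2$. By Lemma A.3 and (6), two of them from one class differ by at most $\epsilon$ in every coordinate. For $\gamma\ge\epsilon$, the leaves of a $\gamma$-separated tree in $V$ therefore come from distinct classes, so $\dim_\gamma V\le b$. Lemma A.5 now gives
$$\Psi(V)\le\sum_{d=1}^b\gamma_d^2\lesssim\Lambda r^2b^2\sum_{j\ge\ell}j^{-2}\lesssim\frac{\Lambda r^2b^2}{\ell}.\tag{8}$$

**Lemma A.6 (Prediction).** For such a set $V$, write $V_{i,y}=\{\mathbf f\in V:\mathbf f[i]=y\}$. There is a function $p_V:D\to\mathbb C$ such that, for every $\mathbf f\in V$ and $i\in D$,
$$|p_V(i)-\mathbf f[i]|^2\le2\big(\Psi(V)-\Psi(V_{i,\mathbf f[i]})\big)+2\epsilon^2 .$$

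*Proof.* Among the values $y$ with $V_{i,y}\neq\emptyset$, let $p=p_V(i)$ maximize $\Psi(V_{i,y})$ to within $\epsilon^2$. Put $y=\mathbf f[i]$ and $\Delta=|p-y|$.

If $\epsilon\le\gamma<\Delta$, then $V_{i,y}$ and $V_{i,p}$ cannot both have dimension $\dim_\gamma V$. Otherwise, joining their trees under a root labeled $i$ would give a deeper $\gamma$-separated tree in $V$. Neither dimension ever exceeds that of $V$. Integrating over $\gamma$ gives
$$2\Psi(V_{i,y})-\epsilon^2\le\Psi(V_{i,y})+\Psi(V_{i,p})\le2\Psi(V)-(\Delta^2-\epsilon^2).\qquad∎$$

*Proof of the upper bound in Theorem 3.1.* Measure $\Omega_1$, $\Omega_2$, and $m'=\lfloor m/2\rfloor$ independent draws $I_1,\dots,I_{m'}$ from $\mu$. This design is nonadaptive.

Let $V_j$ be the set of elements of $\mathbb F$ that agree with $\mathbf f^*$ on $\Omega_1\cup\Omega_2\cup\{I_1,\dots,I_j\}$. Choose $U$ uniformly from $\{0,\dots,m'-1\}$. Output the real part of the vector whose Fourier coefficients are $\sqrt{\mu(i)}\,p_{V_U}(i)$.

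Since $I_{j+1}$ is independent of $V_j$, Parseval's identity and Lemma A.6 give
$$\mathbb E\|\widehat{\mathbf f}-\mathbf f^*\|^2\le\frac1{m'}\sum_{j=0}^{m'-1}\mathbb E\big|p_{V_j}(I_{j+1})-\mathbf f^*[I_{j+1}]\big|^2\le\frac{2\Psi(V_0)}{m'}+2\epsilon^2 .$$
By (8) and $\epsilon^2=\Lambda m^{-4}$, the right side is $O\big(\frac\Lambda m(P/m)^{2/k}\,b^2/\ell\big)$. Markov's inequality completes the proof. ∎

### A.3 Recovery guarantees under model error

We first record the standard least-squares estimate for a finite set.

**Lemma A.7 (Least squares over a finite set).** Let $\mathcal N\subset\mathbb R^n$ be finite, $\nu$ a probability vector, $\Gamma>0$ and $\xi\ge0$. Suppose that $|L_i(\mathbf h)|^2\le\Gamma\nu(i)\|\mathbf h\|^2$ for all $i$ and all $\mathbf h\in\mathcal N-\mathcal N$ with $\|\mathbf h\|>\xi$. Draw $m\ge8\Gamma\ln(50|\mathcal N|)$ frequencies $I_j$ independently from $\nu$, and put
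$$\|\mathbf h\|_\Omega^2=\frac1m\sum_j\frac{|L_{I_j}(\mathbf h)|^2}{\nu(I_j)}.$$
For each fixed $\mathbf f^*$, with probability at least $0.96$, every minimizer $\widehat{\mathbf f}$ of $\|\mathbf f-\mathbf f^*\|_\Omega$ over $\mathcal N$ satisfies
$$\|\widehat{\mathbf f}-\mathbf f^*\|\le21\operatorname{dist}(\mathbf f^*,\mathcal N)+\xi .$$

*Proof.* Let $\mathbf g\in\mathcal N$ be closest to $\mathbf f^*$. By Chernoff's inequality, except with probability $|\mathcal N|e^{-m/(8\Gamma)}\le0.02$, every $\mathbf f\in\mathcal N$ with $\|\mathbf f-\mathbf g\|>\xi$ has $\|\mathbf f-\mathbf g\|_\Omega^2\ge\frac12\|\mathbf f-\mathbf g\|^2$. By Markov's inequality, $\|\mathbf f^*-\mathbf g\|_\Omega^2\le50\|\mathbf f^*-\mathbf g\|^2$ except with probability $0.02$.

Minimality gives $\|\widehat{\mathbf f}-\mathbf g\|_\Omega\le2\|\mathbf f^*-\mathbf g\|_\Omega$. On both events, it follows that $\|\widehat{\mathbf f}-\mathbf g\|\le\max\{\xi,\,20\|\mathbf f^*-\mathbf g\|\}$. ∎

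Both remaining theorems use the same first stage. For $0<\eta\le1$, draw $O(\Lambda k\log(3/\eta))$ frequencies from $\mu$ and solve least squares over an $\eta$-net of each class. This gives a list $\mathcal L\subset\mathbb F$ of at most $P$ candidates. Applying Lemma A.7 only to the class closest to $\mathbf f^*$ gives, with probability at least $0.96$,
$$\operatorname{dist}(\mathbf f^*,\mathcal L)\le21\big(\operatorname{dist}(\mathbf f^*,\mathbb F)+\eta\big).\tag{9}$$

*Proof of Theorem 3.4.* (a) Use at most $PN$ cells of diameter at most $r=6N^{-1/k}$. For each cell $Q$ and prompt $c$, choose a closest pair $(\mathbf f_0,\mathbf g_0)\in Q\times\mathbb F_c$ and put $\mathbf h_{Q,c}=\mathbf f_0-\mathbf g_0$.

Let $\mathbf h=\mathbf f-\mathbf g$ with $\mathbf f\in Q$ and $\mathbf g\in\mathbb F_c$. Then
$$\|\mathbf h_{Q,c}\|\le\|\mathbf h\|,\qquad\|\mathbf f-\mathbf f_0\|\le r,\qquad\|\mathbf g-\mathbf g_0\|\le r+2\|\mathbf h\|.$$
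Since $\mathbf h=\mathbf h_{Q,c}+(\mathbf f-\mathbf f_0)-(\mathbf g-\mathbf g_0)$, compatibility gives
$$|L_i(\mathbf h)|\le|L_i(\mathbf h_{Q,c})|+2\sqrt{\Lambda\mu(i)}\,(r+\|\mathbf h\|).$$
Therefore
$$K(\mathbb S_\xi)(i)\le2\sum_{\mathbf h_{Q,c}\ne0}\frac{|L_i(\mathbf h_{Q,c})|^2}{\|\mathbf h_{Q,c}\|^2}+16\Lambda\mu(i)\Big(1+\frac{r^2}{\xi^2}\Big).$$
Summing over $i$ proves (a).

(b) Spend half the budget on the first stage, with $\eta=m^{-2}$. Take $N=m/(5000\,bP^2)\ge1$ and $\xi^2=\Lambda r^2/(P^2N)$. By (a), $\kappa(\mathbb S_\xi)\le\Gamma:=18P^2N+16\Lambda$. Since $b\le\log m$, we have $8\Gamma\ln(50P)\le40b\Gamma\le m/3$.

Draw the other half independently from $\nu\propto K(\mathbb S_\xi)$, or from $\mu$ if $\mathbb S_\xi$ is empty. This distribution does not depend on the data. Conditionally on the first stage, apply Lemma A.7 to $\mathcal L$. Together with (9), this gives
$$\|\widehat{\mathbf f}-\mathbf f^*\|\le441\big(\operatorname{dist}(\mathbf f^*,\mathbb F)+m^{-2}\big)+\xi$$
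with probability at least $0.92$. Finally, $m^{-2}\lesssim\xi\asymp\sqrt{\Lambda b/m}\,(bP^2/m)^{1/k}$.

(c) Every class has diameter at most $2$. Passing through the common point gives $|L_i(\mathbf h)|\le4\sqrt{\Lambda\mu(i)}$ for all $\mathbf h\in\mathbb F-\mathbb F$. Repeat the proof of (b) with $\nu=\mu$, $\Gamma=16\Lambda/\xi^2$ and $\xi^2=1920\,\Lambda b/m$. ∎

*Proof of Theorem 3.5.* We use the following consequence of [10, Theorem 1.1]. For every subspace $W\subseteq\mathbb R^n$ of dimension $d$, there is a randomized choice of $O(d)$ coordinates, depending only on $W$, with this property. For each fixed $\mathbf y$, those coordinates of $\mathbf y$ determine a vector $\widehat{\mathbf y}\in W$ satisfying $\|\widehat{\mathbf y}-\mathbf y\|\lesssim\operatorname{dist}(\mathbf y,W)$ with probability at least $0.99$.

Run the first stage with $\eta=\xi$. Then apply this result to $W=\operatorname{span}\mathcal L$ in the real orthonormal Fourier basis, where each coordinate costs one measurement. Since $\dim W\le P$ and $\operatorname{dist}(\mathbf f^*,W)\le\operatorname{dist}(\mathbf f^*,\mathcal L)$, the claim follows from (9). ∎
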